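# Local Proximal Steps versus Client State: Lower Bounds for Stateless Linear Methods in Federated Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods based on Douglas–Rachford splitting require each client to carry a vector from one round to the next. We ask how many local steps it takes to replace this state. We study deterministic linear methods in which the server sees only averages and all clients use the same coefficients. The coefficients are prescribed or depend continuously on observed inner products. Stepsizes and server memory are unrestricted.

For regularized minimax problems with cocoercive clients and condition number $\kappa$, Douglas–Rachford splitting needs $O(\sqrt\kappa)$ rounds. We prove that, in high dimension, stateless clients making $\tau$ exact proximal or gradient steps per round need $\kappa/(\tau\log\kappa)^{O(\tau)}$ rounds. For FedProx clients ($\tau=1$) the bound is $\Omega(\kappa)$, and for Lipschitz losses the worst-case gap after $m$ rounds is $\Omega(1/\sqrt m)$. Plain (sub)gradient steps match both bounds. Conversely, $O_\delta(\log\kappa)$ local steps give $O_\delta(\kappa^{1/2+\delta})$ rounds in the cocoercive case. This determines the number of local steps needed for a polynomial speedup up to a factor $\log\log\kappa$. The proof reads a convergence certificate as an electrical network and bounds the capacity that large proximal steps can contribute.

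## 1 Introduction

Federated learning spends local computation in the hope of saving communication. In FedAvg (McMahan et al., 2017) a client takes several gradient steps from the server's model. In FedProx (Li et al., 2020) it takes one proximal step. Neither client remembers anything afterwards, which suits deployments where a device is rarely seen twice (Kairouz et al., 2021).

With a fixed stepsize, FedProx can converge to the wrong point (Pathak & Wainwright, 2020). Operator splitting repairs this. FedSplit (Pathak & Wainwright, 2020), FedDR (Tran Dinh et al., 2021) and iFedDR (Pethick et al., 2025) build on Douglas–Rachford splitting (DRS) and its relatives. The last of these covers minimax problems and chooses its local accuracy automatically. All three keep a private vector for each client.

Pethick et al. motivate this design by observing that FedProx is only known to converge when its stepsize vanishes, in which case it resembles a gradient step. That observation concerns one server rule. A better server could use momentum, mix large and small stepsizes, or request several proximal steps. For *minimization* a better server is enough: acceleration on the averaged Moreau envelopes attains the optimal nonsmooth rate without client state (Woodworth & Srebro, 2016). We study the minimax case:

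*How many local proximal steps does it take to make up for the absence of client state?*

We answer this up to a doubly logarithmic factor for the methods of Definition 2.2: deterministic linear methods with averaged replies and common, possibly continuously adaptive, coefficients.

- **FedProx clients cannot be accelerated by the server.** With one exact proximal step per round, $\Omega(\kappa)$ rounds are needed on cocoercive problems. On Lipschitz problems the worst-case gap is $\Omega(1/\sqrt m)$. Both bounds are tight, and DRS is quadratically faster.
- **Nearly logarithmically many local steps are necessary.** With $\tau$ steps and $q$ distinct proximal stepsizes per round, the speedup on cocoercive problems is at most $(\tau\log\kappa)^{O(q)}$. A polynomial speedup therefore requires $\tau=\Omega(\log\kappa/\log\log\kappa)$.
- **The exponential dependence on $q$ is real.** A nested proximal point method shows that $\tau=O(\log\kappa)$ suffices for a polynomial speedup. For large $\kappa$, the best speedup is $\tau^{\Theta(q)}$ when $\tau\ge(\log_2\kappa)^4$ and $\tau^q\le\sqrt\kappa$.

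### 1.1 Comparison with existing results for federated learning

The lower bounds of Arjevani & Shamir (2015) and Woodworth & Srebro (2016) allow proximal steps. They also apply to methods with client state, so they cannot separate FedProx from DRS. Recent lower bounds for finite-sum and federated monotone problems (Zhou, 2026; Novoselov et al., 2026) count forward evaluations.

The closest results on memory are those of Ryu (2020) and Malitsky & Tam (2023). They show that a fixed-point encoding for a sum of $N$ monotone operators, using each resolvent once, needs $N-1$ vectors. They concern a single stationary map and give no rate. Our bounds are quantitative and allow repeated calls, changing coefficients and unlimited server memory.

Table 1: Worst-case guarantees for minimax problems. The lower bounds concern the methods of Definition 2.2.

| Method | Client state | Local steps | Rounds (cocoercive) | Gap (Lipschitz) |
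|---|---|---|---|---|
| (Sub)gradient | no | 1 | $O(\kappa)$ | $O(MD/\sqrt m)$ |
| DRS¹ | yes | 1 | $O(\sqrt\kappa)$ | $O(MD/m)$ |
| Theorems 3.1, 3.2 | no | 1 | $\Omega(\kappa)$ | $\Omega(MD/\sqrt m)$ |
| Theorems 3.1, 3.2 | no | $\tau$ | $\ge\kappa\,(\tau\log\kappa)^{-O(\tau)}$ | $\ge\frac{MD}{\sqrt m}(\tau\log m)^{-O(\tau)}$ |
| Algorithm I | no | $O_\delta(\log\kappa)$ | $O_\delta(\kappa^{1/2+\delta})$ | – |

¹ The linear rate is from Giselsson (2017). The gap is the usual ergodic estimate, as in Chambolle & Pock (2011).

## 2 Problem setup & preliminaries

We seek $x^\star\in\mathbb R^n$ with

$$0\in\tfrac1N\textstyle\sum_{i=1}^N F_i(x^\star)+\mu x^\star. \tag{2.1}$$

Client $i$ holds the maximally monotone operator $F_i$, and $\mu>0$ is known. This is the problem treated by iFedDR, with server operator $\mu\,\mathrm{id}$. A bar denotes an average over clients. Methods start at the origin.

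**Assumption I.** Each $F_i:\mathbb R^n\to\mathbb R^n$ is $1/L$-cocoercive, that is,
$$\langle F_i(x)-F_i(x'),x-x'\rangle\ge\tfrac1L\|F_i(x)-F_i(x')\|^2,$$
and $\kappa:=L/\mu\ge1$.

**Example 2.1 (Minimax).** Let the $f_i$ be finite convex–concave functions, and let
$$\Phi(u,v)=\tfrac1N\textstyle\sum_i f_i(u,v)+\tfrac\mu2\|u\|^2-\tfrac\mu2\|v\|^2. \tag{2.2}$$
The saddle point of $\Phi$ solves (2.1) with $x=(u,v)$ and the *saddle operators* $F_i=\partial_uf_i\times\partial_v(-f_i)$. These are maximally monotone (Rockafellar, 1970). □

A *call* with input $s$ and stepsize $\gamma\ge0$ returns a pair $(x,y)$ with $y\in F_i(x)$ and $x+\gamma y=s$. This is an exact proximal step if $\gamma>0$ and a (sub)gradient evaluation if $\gamma=0$.

**Definition 2.2 (Stateless linear method).** Let $1\le q\le\tau$. An *$(m,\tau,q)$-method* makes $K\le m\tau$ calls at every client, divided into $m$ consecutive rounds. Each round contains at most $\tau$ calls with at most $q$ distinct stepsizes. Call $k$ has stepsize $\gamma_k\ge0$ and input
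$$s_k^i=-\sum_{l<k}P_{kl}\,y_l^i-\sum_{l<k}H_{kl}\,\bar y_l,\qquad P_{kl}=0\ \text{ unless $k$ and $l$ lie in the same round}. \tag{2.3}$$
It returns $(x_k^i,y_k^i)$. The output is $\hat x=\sum_k\lambda_k\bar y_k$.

The division into rounds is fixed. The scalar coefficients may depend on $m$ and on all problem constants. Subject to the restrictions above, those of call $k$ may also be continuous functions of the Gram matrices
$$\big(\langle\bar y_j,\bar y_l\rangle\big)_{j,l<k},\qquad \big(\tfrac1N\textstyle\sum_i\langle y_j^i-\bar y_j,\,y_l^i-\bar y_l\rangle\big)_{j,l<k}.$$
These functions are defined on all pairs of positive semidefinite matrices. The weights $\lambda_k$ may depend in the same way on the final Gram matrices.

Since $x_k^i=s_k^i-\gamma_ky_k^i$, the form (2.3) also covers combinations of earlier proximal points. The definition even allows averaging inside a round at no cost, which only strengthens the lower bounds.

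**Example 2.3.** FedProx has $\tau=1$, under any stepsize schedule and any server momentum, anchoring or averaging. FedAvg has $q=1$, since all its calls have $\gamma=0$. The drift-corrected step of DANE (Shamir et al., 2014) has $\tau=2$. The safeguarded extrapolation rule of FedExP (Jhunjhunwala et al., 2023) is an admissible adaptive coefficient. FedDR and iFedDR violate the restriction on $P$. □

## 3 The value of local steps

**Progress measure.** Under Assumption I we compare the error with
$$\Delta^2:=\|x^\star\|^2+\frac1{\mu L}\cdot\frac1N\sum_i\|F_i(x^\star)-\bar F(x^\star)\|^2 .$$
This bounds the squared initial distance of DRS with stepsize $1/\sqrt{\mu L}$. DRS therefore reaches $\|\hat x-x^\star\|\le\Delta/2$ in $O(\sqrt\kappa)$ rounds.

Set $\ell=\log_2(2m\tau)$ and
$$\Lambda(m,\tau,q)=\begin{cases}24,&\tau=1,\\ (2^{10}\tau^5\ell^2)^{2q+1},&\tau\ge2.\end{cases} \tag{3.1}$$

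**Theorem 3.1 (Cocoercive problems).** *Let $D>0$, and suppose that $\kappa=L/\mu>32\,m\tau\,\Lambda(m,\tau,q)$. For every $(m,\tau,q)$-method there is a two-client minimax problem (2.2) in dimension $4(m\tau+1)$ that satisfies Assumption I, has $\Delta=D$, and on which*
$$\|\hat x-x^\star\|^2\ge\tfrac12\Delta^2 .$$

**Theorem 3.2 (Lipschitz problems).** *Let $M,D>0$, $\Lambda=\Lambda(m,\tau,\tau)$ and $\mu=M/(3D\sqrt{33m\tau\Lambda})$. For every $(m,\tau,\tau)$-method there are $M$-Lipschitz convex–concave functions $f_1,f_2$ in dimension $4(m\tau+1)$, together with a subgradient selection, such that the saddle point of (2.2) satisfies $\|x^\star\|\le D$ and*
$$\Phi(\hat u,v^\star)-\Phi(u^\star,\hat v)\ \ge\ \frac{MD}{70\sqrt{m\tau\Lambda}} .$$

The left side is a lower bound on the duality gap restricted to the ball of radius $D$. For $\tau=1$ it is at least $MD/(343\sqrt m)$.

**Remark 3.3.** *(i) Minimization is different:* if the $F_i$ are gradients of convex functions, Nesterov's method has $\tau=1$ and needs $O(\sqrt\kappa)$ rounds. *(ii) Local accuracy does not help:* proximal steps of any size are granted exactly and count as one call. *(iii) Scope:* we do not cover randomization, coordinatewise operations or discontinuous rules such as accept/reject tests. Some restriction on individual messages is necessary, since a server that exchanges them can run DRS on the clients' behalf. □

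**A converse.** The following nested proximal point method shows that the exponent $q$ cannot be removed. Rescale the operators so that $\mu=1/L=\kappa^{-1/2}$. Fix $\beta\ge2$ and $q\ge1$ with $\beta^q\le\sqrt\kappa$, and set
$$\mu_j=\beta^j\mu,\qquad S=1+\lceil2\beta\ln(8\beta^2)\rceil .$$
Primal–dual points are written $z=(x,y_1,\dots,y_N)$, and right-hand sides $c=(c_0,c_1,\dots,c_N)$. Let $\mathcal Y_j(c,x)$ collect the values $y_i$ returned by the calls with input $c_i+x$ and stepsize $\mu_j-\mu$.

> **Algorithm I** (Nested proximal steps). Output the primal part of $\mathrm{Solve}(0,0,0)$, where $\mathrm{Solve}(j,c,z^0)$ is the following procedure.
>
> **I.1:** If $j<q$, compute
> $$z^{k+1}=\mathrm{Solve}\big(j+1,\ c+(\mu_{j+1}-\mu_j)z^k,\ z^k\big),\qquad k=0,\dots,S-1,$$
> and set $x=x^S$.
>
> **I.2:** If $j=q$, start from $x=x^0$ and perform $\lceil2\mu_q^{-2}\ln(8\sqrt\kappa)\rceil$ rounds of
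> $$x\leftarrow\big(x-\mu_q\overline{\mathcal Y_q(c,x)}+\mu_qc_0\big)/(1+\mu_q^2).$$
>
> **I.3:** Return $(x,\mathcal Y_j(c,x))$.

Only primal parts are stored. In each round the server broadcasts those on the recursion stack, and every client rebuilds its dual parts from them.

**Proposition 3.4.** *Under Assumption I, Algorithm I is an $(m,qS,q)$-method with prescribed coefficients and one averaging per round, where*
$$m\le3\kappa\,(S/\beta^2)^q\ln(8\sqrt\kappa).$$
*For every $N$ it satisfies $\|\hat x-x^\star\|\le\Delta/2$.*

Let $m^\star(\kappa,\tau,q)$ be the least $m$ for which some $(m,\tau,q)$-method guarantees $\|\hat x-x^\star\|\le\Delta/2$ under Assumption I, for all $n$ and $N$.

**Corollary 3.5.**

*(i) $\kappa/768\le m^\star(\kappa,1,1)\le\lceil\kappa\rceil$.*

*(ii) If $\tau=o(\log\kappa/\log\log\kappa)$, then $m^\star(\kappa,\tau,\tau)=\kappa^{1-o(1)}$.*

*(iii) For each $\delta\in(0,1)$, some $\tau=O_\delta(\log\kappa)$ gives $m^\star(\kappa,\tau,\tau)=O_\delta(\kappa^{1/2+\delta})$.*

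*(iv) For sufficiently large $\kappa$, if $\tau\ge(\log_2\kappa)^4$ and $\tau^q\le\sqrt\kappa$, then*
$$\kappa\,\tau^{-20q}\le m^\star(\kappa,\tau,q)\le\kappa\,\tau^{-q/3}.$$

## 4 Stateless methods through electrical networks

Throughout Sections 4 and 5, $L=1$, $\mu=1/\kappa\le1$, and the coefficients are prescribed. Put $P_{kk}=\gamma_k$, $H_{kk}=0$ and $X=P+H$. Both $P$ and $X$ are lower triangular, and $P$ is block diagonal.

We consider two clients whose replies have a common part $a_k$ and an opposite part $\pm b_k$. The latter cancels in every average. By (2.3), their run has the form
$$y_k^\pm=(a_k,\pm b_k),\qquad x_k^\pm=\big(-(Xa)_k,\ \mp(Pb)_k\big),\qquad k\in[K].$$
Index $0$ represents the solution:
$$x_0^\pm=x^\star=(p,0),\qquad y_0^\pm=(-\mu p,\pm d).$$
Thus $\Delta^2=\|p\|^2+\kappa\|d\|^2$. For $0\le k<l\le K$, define
$$Q_{kl}=\langle x_k^\pm-x_l^\pm,\,y_k^\pm-y_l^\pm\rangle-\|y_k^\pm-y_l^\pm\|^2,\qquad Q=\|\hat x-x^\star\|^2-\tfrac12\Delta^2 .$$
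These quantities do not depend on the sign. They are linear in the pair $\Gamma$ of Gram matrices of $(p,a_1,\dots,a_K)$ and $(d,b_1,\dots,b_K)$.

We call $\Gamma$ a *witness* if $\Delta=1$, $Q\ge0$ and all $Q_{kl}\ge0$. Appendix D turns witnesses into minimax problems. Here we describe what happens when there is none.

A *network* on $[K]$ consists of weights $w_{kl}=w_{lk}>0$ on pairs of distinct elements of $\{0,\dots,K\}$. It defines an inner product on $\mathbb R^K$:
$$\langle f,g\rangle_w=\sum_{0\le k<l\le K}w_{kl}(f_k-f_l)(g_k-g_l),\qquad f_0=g_0=0 .$$
Let $\mathbf 1\in\mathbb R^K$ be the all-ones vector.

**Proposition 4.1.** *Let $Y=(P+2I)^{-1}$. If no witness exists, then there are a network with $\|\mathbf 1\|_w=1$ and a lower triangular matrix $W$ with $W_{kk}\le\gamma_k+1$ such that, for all $f\in\mathbb R^K$,*
$$\langle f,\mathbf 1\rangle_w^2\le\frac{16}{\kappa}\langle f,Wf\rangle_w, \tag{4.1}$$
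$$\langle f,\mathbf 1\rangle_w^2\le12\,\langle f,Yf\rangle_w. \tag{4.2}$$

The server's coefficients $H$ enter only through the off-diagonal entries of $W$, which we never use. Statelessness enters through the block structure of $Y$.

## 5 Capacity analysis

In this section and Appendix B, inner products and adjoints are those of the network.

For $A\subseteq[K]$, let $\mathcal V_A$ be the space of vectors vanishing on $A$. Let $h_A$ be the vector of least norm that equals $1$ on $A$. Equivalently, $h_A$ is the projection of $\mathbf 1$ onto $\mathcal V_A^\perp$. The *capacity* of $A$ is $\operatorname{Cap}(A)=\|h_A\|^2$. Define
$$e_k=h_{[k]}-h_{[k-1]},\qquad \pi_k=\|e_k\|^2=\operatorname{Cap}([k])-\operatorname{Cap}([k-1]).$$
Since $e_k\in\mathcal V_{[k-1]}\cap\mathcal V_{[k]}^\perp$, these vectors are orthogonal. They sum to $\mathbf 1$. One may think of $\pi_k$ as the share of the progress made by call $k$.

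A lower triangular matrix $Z$ preserves each $\mathcal V_{[k]}$, and $(Z-Z_{kk}I)e_k\in\mathcal V_{[k]}$. Hence
$$\langle e_k,Ze_k\rangle=Z_{kk}\pi_k,\qquad \langle e_k,Ze_l\rangle=0\quad(k<l). \tag{5.1}$$
Taking $f=e_k$ in (4.1) gives
$$\pi_k\le16(\gamma_k+1)/\kappa. \tag{5.2}$$
A fast method must therefore obtain most of its capacity from large steps. The main step of the proof shows that small blocks prevent this.

**Theorem 5.1 (Capacity of large steps).** *Consider a network with $\|\mathbf 1\|\le1$. Let $Y$ be lower triangular with positive diagonal, and suppose it satisfies (4.2). Suppose also that $Y$ is block diagonal with at most $m$ blocks, each of size at most $\tau$ and with at most $q\le\tau$ distinct diagonal entries. Then, with $\Lambda=\Lambda(m,\tau,q)$,*
$$\sum_{k:\ Y_{kk}\le1/\Lambda}\pi_k\le\tfrac12 .$$

The proof, in Appendix B, has three parts. Every round leaves some wide range of stepsizes unused, and submodularity of capacity lets us group the rounds by that range. Within one group, a resolvent of $Y$ is almost idempotent, and hence almost self-adjoint, when tested on sums of consecutive $e_k$. Since it is also triangular, it then behaves like its diagonal.

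**Corollary 5.2.** *If $\kappa>32m\tau\Lambda$, every $(m,\tau,q)$-method with prescribed coefficients has a witness.*

*Proof.* Otherwise Proposition 4.1 applies, with $\sum_k\pi_k=1$ and $Y_{kk}=1/(\gamma_k+2)$. By Theorem 5.1 and (5.2),
$$\tfrac12\le\sum_{k:\ \gamma_k+2<\Lambda}\pi_k\le\frac{16m\tau\Lambda}{\kappa},$$
a contradiction. □

## 6 Conclusion

For the methods of Definition 2.2, client state gives a quadratic advantage on minimax problems, and any fixed number of local proximal steps recovers at most a polylogarithmic part of it. In the cocoercive case, the threshold for a polynomial speedup lies between orders $\log\kappa/\log\log\kappa$ and $\log\kappa$. We have not closed this gap. Extending the lower bound to randomized or discontinuous rules also remains open.

# Appendix

## A Related works

For forward evaluations alone, the order $\kappa$ follows from known bounds for contractions (Park & Ryu, 2022). The difficulty here is to allow arbitrarily large proximal steps. Local methods for variational inequalities with control variates (Zhang et al., 2024) and later relative-error methods (Dai et al., 2026) retain client state.

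The duality in Proposition 4.1 is that of performance estimation (Drori & Teboulle, 2014; Ryu et al., 2020). Its weights are multipliers of the type introduced by Zames & Falb (1968). The facts in Appendix B.1 are classical potential theory (Choquet, 1954; Beurling & Deny, 1958). Dyadic estimates for triangular matrices are also classical (Kahan, 1973). Lemma D.1 is a finite version of the representation of monotone operators by saddle functions (Krauss, 1985).

Algorithm I nests the inexact proximal point method (Rockafellar, 1976). Implicit storage of dual iterates has been used for streaming matrix games (Assadi et al., 2022).

## B Proof of Theorem 5.1

### B.1 Facts about networks

**(N1) Truncation.** Applying a 1-Lipschitz function that fixes $0$ to every coordinate does not increase the norm, because it increases no edge difference. In particular, $\||f|\|\le\|f\|$ and $0\le h_A\le1$.

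**(N2) Positivity.** We have $\langle h_A,g\rangle=\sum_k\omega_kg_k$, where $\omega_k=\sum_{l\ne k}w_{kl}((h_A)_k-(h_A)_l)\ge0$. Indeed, $\omega_k=0$ off $A$ by orthogonality. On $A$ every summand is nonnegative.

**(N3) Submodularity.** Edge by edge, $\|f\vee g\|^2+\|f\wedge g\|^2\le\|f\|^2+\|g\|^2$. Taking $f=h_A$ and $g=h_{A'}$ gives
$$\operatorname{Cap}(A\cup A')+\operatorname{Cap}(A\cap A')\le\operatorname{Cap}(A)+\operatorname{Cap}(A').$$
Hence, for $k\in A$,
$$\pi_k\le\pi_k^A:=\operatorname{Cap}(A\cap[k])-\operatorname{Cap}(A\cap[k-1]).$$

**(N4) Restriction.** For $f\in\mathbb R^A$, let $\tilde f$ be its extension of least norm. Then $\|f\|_A:=\|\tilde f\|$ is a network norm on $A$. To see this, eliminate one node $j$ at a time. Minimizing over $f_j$ removes its edges and adds $w_{jk}w_{jl}/\sum_rw_{jr}$ to each remaining $w_{kl}$.

Capacities of subsets of $A$ are unchanged, so the increments of the restricted network are the $\pi_k^A$. Moreover, $\tilde f\perp\mathcal V_A$ gives $\langle\tilde f,g\rangle=\langle f,g|_A\rangle_A$ for all $g$.

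If $A$ is a union of blocks of $Y$, then $(Y\tilde f)|_A=Y_Af$, where $Y_A$ is the principal submatrix. Applying (4.2) to $\tilde f$ shows that $Y_A$ satisfies (4.2) on the restricted network. Also $\|\mathbf 1\|_A\le\|\mathbf 1\|$.

### B.2 Resolvents and the case $\tau=1$

By (4.2), $Y$ and $Y^*$ are monotone. For $\theta,z>0$, put
$$R_z=(I+zY/\theta)^{-1},\qquad R=R_1 .$$
Then $R_z$ and $R_z^*$ are firmly nonexpansive.

Let $f=R\mathbf 1$ and $t=\langle f,\mathbf 1\rangle$. Since $\mathbf 1=f+Yf/\theta$, inequality (4.2) gives $t\ge\|f\|^2+t^2/(12\theta)$. Therefore
$$\langle R\mathbf 1,\mathbf 1\rangle\le12\theta,\qquad\|R\mathbf 1\|^2\le3\theta. \tag{B.1}$$

Suppose $\tau=1$. Take $\theta=1/24$ and $E=\{k:Y_{kk}\le\theta\}$. Since $Y$ is diagonal, $f_k\ge1/2$ on $E$. By (N3), (N1) and (B.1),
$$\sum_{k\in E}\pi_k\le\operatorname{Cap}(E)\le\|\min\{2f,1\}\|^2\le12\theta=\tfrac12 .$$
This proves Theorem 5.1 for $\tau=1$.

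### B.3 Rational functions with a gap between their poles

**Lemma B.1.** *Let $\rho\ge4\tau$. There is a positive measure $\nu$ on $(0,\infty)$, depending only on $\rho$ and $\tau$ and of mass at most $\eta:=23\tau^3/\rho$, with the following property. Suppose*
$$r(z)=\frac{\phi(z)}{\prod_{l=1}^{\tau'}(1+\alpha_lz)},$$
*where $\tau'\le\tau$, $\phi$ is a real polynomial of degree at most $\tau$, and each $\alpha_l>0$ lies outside $(1/\rho,\rho)$. Then $|r'(1)|\le\int|r|\,d\nu$.*

*Proof.* Put $B=\rho/\tau\ge4$. Let $\psi$ be a real Laurent polynomial with exponents in $[-\tau,\tau]$ and $|\psi|\le1$ on $[1/B,B]$. Write
$$\tfrac12\big(\psi(z)-\psi(1/z)\big)=(z-1/z)\,\chi(z+1/z),$$
where $\chi$ is a polynomial of degree at most $\tau-1$. Then $\psi'(1)=2\chi(2)$.

For $t\in[2,B+1/B]$,
$$|(t-2)\chi(t)|\le\sqrt{t^2-4}\,|\chi(t)|\le1 .$$
Markov's inequality states that a polynomial of degree at most $\tau$, bounded by $1$ on an interval of length $s$, has derivative at most $2\tau^2/s$ in absolute value there. Applying it to $(t-2)\chi(t)$ at $t=2$ gives
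$$|\psi'(1)|\le\frac{4\tau^2}{B-2}\le\frac{8\tau^2}{B}.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[1/B,B]$ of total variation at most $8\tau^2/B$ such that $\psi'(1)=\int\psi\,d\sigma$ for every Laurent polynomial with these exponents.

When $\alpha_l\ge\rho$, write $1+\alpha_lz=\alpha_lz\,(1+\alpha_l^{-1}z^{-1})$. This expresses $r$ as $\psi/U$. Here $\psi$ is a Laurent polynomial with exponents in $[-\tau,\tau]$, and $U$ is a product of at most $\tau$ factors $1+\varepsilon z^{\pm1}$ with $0<\varepsilon\le1/\rho$. Thus $1\le U\le\mathrm e$ on $[1/B,B]$, and $|U'(1)/U(1)|\le1/B$. It follows that
$$|r'(1)|\le|\psi'(1)|+\frac{|r(1)|}{B}\le\mathrm e\int|r|\,d|\sigma|+\frac{|r(1)|}{B}.$$
Take $\nu=\mathrm e|\sigma|+\delta_1/B$. Its mass is at most $(8\mathrm e\tau^2+1)/B\le23\tau^3/\rho$. □

### B.4 Blocks with a common gap

**Lemma B.2.** *Under the hypotheses of Theorem 5.1, suppose that $\rho\ge4\tau$ and that no diagonal entry of $Y$ lies in $(\theta/\rho,\theta\rho)$. Then*
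$$\sum_{k:\ Y_{kk}\le\theta}\pi_k\le24\theta+7\ell\sqrt{\tau^3/\rho}.$$

*Proof.* Fix a vector $f$ and a coordinate $k$. By Cramer's rule in the block containing $k$, the function $z\mapsto(R_zf)_k$ has the form required in Lemma B.1. Its derivative at $1$ is $-((R-R^2)f)_k$. Hence, coordinatewise,
$$|(R-R^2)f|\le\int|R_zf|\,d\nu(z). \tag{B.2}$$

For an interval $J=\{j+1,\dots,k\}$, put $e_J=\sum_{l\in J}e_l=h_{[k]}-h_{[j]}$. If $g\in\mathcal V_{[j]}$, then $\langle e_J,g\rangle=\langle h_{[k]},g\rangle$. By (N2), pairing with $e_J$ therefore preserves coordinatewise inequalities within $\mathcal V_{[j]}$.

For $f=e_J$, both sides of (B.2) lie in $\mathcal V_{[j]}$ by triangularity. Using Cauchy–Schwarz, (N1) and $\|R_z\|\le1$, we get
$$\langle e_J,(R-R^2)e_J\rangle\le\int\big\langle e_J,|R_ze_J|\big\rangle\,d\nu(z)\le\eta\|e_J\|^2 .$$
Firm nonexpansiveness of $R$ and $R^*$ now gives
$$\begin{aligned}\|(R-R^*)e_J\|^2&=\|Re_J\|^2+\|R^*e_J\|^2-2\langle e_J,R^2e_J\rangle\\&\le2\langle e_J,(R-R^2)e_J\rangle\le2\eta\|e_J\|^2 .\end{aligned}$$

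Let $J'$ be an interval immediately following $J$. By (5.1), $\langle e_J,Re_{J'}\rangle=0$. With $\alpha(J):=\langle e_J,Re_J\rangle$, it follows that
$$\begin{aligned}\alpha(J\cup J')-\alpha(J)-\alpha(J')&=\langle e_{J'},(R-R^*)e_J\rangle\\&\ge-\sqrt{2\eta}\,\|e_J\|\,\|e_{J'}\|\ \ge\ -\sqrt{\eta/2}\,\|e_{J\cup J'}\|^2 .\end{aligned}$$

Start from singletons and merge adjacent intervals in pairs. After at most $\lceil\log_2K\rceil\le\ell$ levels, only $[K]$ remains. At each level the squared norms of the merged vectors sum to at most $1$. Hence, by (5.1) and (B.1),
$$\sum_kR_{kk}\pi_k\le\langle\mathbf 1,R\mathbf 1\rangle+\ell\sqrt{\eta/2}\le12\theta+\ell\sqrt{\eta/2}.$$
All $R_{kk}$ are positive, and $R_{kk}\ge1/2$ when $Y_{kk}\le\theta$. Since $\sqrt{2\eta}\le7\sqrt{\tau^3/\rho}$, the claim follows. □

### B.5 The case $\tau\ge2$

Let $\rho=2^{10}\tau^5\ell^2$ and $\theta_j=\rho^{1-2j}$ for $j=1,\dots,q+1$. The intervals $(\theta_j/\rho,\theta_j\rho)$ are disjoint, so the diagonal of each block avoids at least one of them. Assign each block to one such $j$, and let $A_j$ be the union of the blocks assigned to $j$.

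By (N4), Lemma B.2 applies on each nonempty $A_j$. Moreover, $1/\Lambda\le\theta_j\le1/\rho$ and $q+1\le2\tau$. By (N3),
$$\sum_{k:\,Y_{kk}\le1/\Lambda}\pi_k\le\sum_{j=1}^{q+1}\ \sum_{k\in A_j:\,Y_{kk}\le\theta_j}\pi_k^{A_j}\le2\tau\Big(\frac{24}{\rho}+\frac7{32\tau}\Big)\le\frac12. \qquad\square$$

## C Proof of Proposition 4.1

Suppose a nonzero pair $\Gamma$ of positive semidefinite matrices satisfies $Q\ge0$ and all $Q_{kl}\ge0$. Then $\Delta>0$. Indeed, if $p=d=0$, the first nonzero $y_k^+$ would give $Q_{0k}=-(\gamma_k+1)\|y_k^+\|^2<0$. So $\Gamma$ can be rescaled to a witness.

If no witness exists, these linear inequalities therefore have no solution on the compact convex set of positive semidefinite pairs with total trace one. By separation, a nonnegative combination of $Q$ and the $Q_{kl}$ is strictly negative on that set. By compactness we may perturb all its weights to be positive. After normalization,
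$$Q+\sum_{k<l}w_{kl}Q_{kl}\le0\qquad\text{for every }\Gamma .$$

Apply this to scalar data, first with $b=0,d=0$ and then with $a=0,p=0$. For all $a,b\in\mathbb R^K$ and $p,d\in\mathbb R$, we obtain
$$\langle Xa+p\mathbf 1,\,a+\mu p\mathbf 1\rangle_w+\|a+\mu p\mathbf 1\|_w^2+\tfrac12p^2\ge(\lambda^\top a-p)^2, \tag{C.1}$$
$$\langle Pb,\,b-d\mathbf 1\rangle_w+\|b-d\mathbf 1\|_w^2+\tfrac\kappa2d^2\ge0. \tag{C.2}$$
Let $c=\|\mathbf 1\|_w^2$. Setting $a=0$ in (C.1) gives $(\mu+\mu^2)c\ge1/2$. Consequently
$$\kappa\le4c,\qquad(\mu+\mu^2)c+\tfrac12\le4\mu c .$$

Put $X'=X+I$ and $f=(\mu X'+(1+\mu)I)a$. This change of variables is invertible, because its matrix is triangular with positive diagonal. Expanding (C.1) yields
$$\langle X'a,a\rangle_w+p\langle f,\mathbf 1\rangle_w+4\mu c\,p^2\ge0\qquad\text{for all }p .$$
Thus $\langle X'a,a\rangle_w\ge0$, and
$$\langle f,\mathbf 1\rangle_w^2\le16\mu c\,\langle X'a,a\rangle_w\le16\mu c\,\langle X'a,f\rangle_w .$$
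Define $W=X'(\mu X'+(1+\mu)I)^{-1}$. Then $Wf=X'a$ and $W_{kk}\le\gamma_k+1$.

Next put $f=(P+2I)b$, so that $b=Yf$. Expanding (C.2) yields
$$\langle(P+I)b,b\rangle_w-d\langle f,\mathbf 1\rangle_w+(c+\kappa/2)d^2\ge0\qquad\text{for all }d .$$
Hence
$$\langle f,\mathbf 1\rangle_w^2\le12c\,\langle(P+I)b,b\rangle_w\le12c\,\langle f,Yf\rangle_w .$$
Dividing all weights by $c$ gives (4.1) and (4.2). □

## D From witnesses to minimax problems

### D.1 Interpolation

**Lemma D.1.** *Let $(p_k,g_k)$ be finitely many pairs with $\langle p_k-p_l,g_k-g_l\rangle\ge0$ for all $k,l$. There is a convex–concave function, Lipschitz with constant $\sqrt2\max_k\|g_k\|$, whose saddle operator contains $(g_k,g_k)$ at $(p_k,p_k)$ for each $k$.*

*Proof.* Let $f(u,v)$ be the mixed value of the matrix game with entries
$$\langle g_k,u\rangle-\langle g_l,v\rangle-\tfrac12\langle g_k-g_l,\,p_k+p_l\rangle,$$
where the maximizer chooses $k$ and the minimizer chooses $l$. The max–min formula is a maximum of affine functions of $u$. The min–max formula is a minimum of affine functions of $v$. So $f$ is convex–concave. Each entry has the stated Lipschitz constant, and hence so does $f$.

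At $u=v=p_j$, the entries of row $j$ are $\frac12\langle g_j-g_l,p_j-p_l\rangle\ge0$, and those of column $j$ are their negatives. Playing this row or this column gives
$$f(u,p_j)\ge\langle g_j,u-p_j\rangle,\qquad f(p_j,v)\le-\langle g_j,v-p_j\rangle .$$
Thus $f(p_j,p_j)=0$, and these are the required subgradient inequalities. □

We apply the lemma after the isometric embedding $x\mapsto(x,x)/\sqrt2$. Any finite monotone family $(x_k,y_k)$ is then interpolated by the saddle operator of a function with Lipschitz constant $\max_k\|y_k\|$. A witness can be realized in dimension $2(m\tau+1)$, so dimension $4(m\tau+1)$ suffices.

### D.2 Adaptive coefficients and bounded replies

Rescaling space and operator values preserves Definition 2.2. We may therefore assume $L=D=1$ and $\mu=1/\kappa$. For Theorem 3.2 we first set $\kappa=33m\tau\Lambda$ and $L=\kappa\mu$. After rescaling, this gives $M=3\sqrt\mu$.

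We use one fixed-point argument for both theorems. It introduces auxiliary increases $t_k\ge0$ of the stepsizes, which leave the off-diagonal coefficients in (2.3) unchanged. We omit the signs $\pm$.

Every witness has $\|x^\star\|\le1$ and $\|y_0\|\le\sqrt\mu$. If call $k$ has stepsize $\gamma'=\gamma_k+t_k$, then $Q_{0k}\ge0$ implies
$$(1+\gamma')\|y_k-y_0\|\le\|s_k-x^\star\|+\gamma'\|y_0\| .$$
Hence
$$\|y_k\|\le2\sqrt\mu+\frac{\|s_k-x^\star\|}{1+t_k}. \tag{D.1}$$

Define constants recursively by
$$C_k=1+\max\sum_{l<k}\big(|P_{kl}|+|H_{kl}|\big)(2+C_l).$$
The maximum is over Gram matrices with $\|y_l\|\le2+C_l$ for $l<k$. It is finite by continuity.

Let $\mathcal S$ be the compact convex set of pairs $\Gamma$ with $\Delta=1$ and $\|y_k\|\le2+C_k$ for all $k\in[K]$. Let $\mathcal T=\prod_k[0,\bar t_k]$, where $\bar t_k=0$ for Theorem 3.1 and $\bar t_k=C_k/\sqrt\mu$ for Theorem 3.2. Associate with $(\Gamma,t)\in\mathcal S\times\mathcal T$ all pairs $(\Gamma',t')$ such that:

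1. $\Gamma'$ is a witness for the prescribed method obtained by evaluating all coefficient rules at $\Gamma$ and adding $t_k$ to $\gamma_k$.
2. Each $t_k'$ maximizes $t_k'(\|y_k\|^2-9\mu)$ over $[0,\bar t_k]$, where $\|y_k\|$ is read from $\Gamma$.

This set is nonempty by Corollary 5.2. For Theorem 3.2 we use $q=\tau$, since the increases may make all stepsizes distinct. The set is convex, and it lies in $\mathcal S\times\mathcal T$ by (D.1) and induction on $k$. The correspondence has closed graph because the coefficient rules are continuous.

Kakutani's theorem gives a fixed point $(\Gamma,t)$. Thus $\Gamma$ is a witness for the coefficients that it induces itself, with stepsizes $\gamma_k+t_k$.

### D.3 Proof of Theorem 3.1

Here $t=0$. For each sign, the pairs $(x_k^\pm-y_k^\pm,y_k^\pm)$, $0\le k\le K$, are monotone because $Q_{kl}\ge0$. Interpolate them by the saddle operator $A_\pm$ of a function $g_\pm$, and set
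$$F_\pm=\mathrm{id}-(\mathrm{id}+A_\pm)^{-1}.$$
This Yosida approximation is 1-cocoercive and satisfies $F_\pm(x_k^\pm)=y_k^\pm$. It is the saddle operator of the convex–concave envelope (Attouch et al., 1986)
$$f_\pm(u,v)=\min_{u'}\max_{v'}\Big\{g_\pm(u',v')+\tfrac12\|u-u'\|^2-\tfrac12\|v-v'\|^2\Big\}.$$

By induction on $k$, the method's run on $F_+,F_-$ reproduces the witness, including its adaptive coefficients. Also $\bar F(x^\star)=-\mu x^\star$, so $x^\star$ is the unique solution and $\Delta=1$. The inequality $Q\ge0$ is the claim. □

### D.4 Proof of Theorem 3.2

If $\|y_k\|>3\sqrt\mu$ at the fixed point, then $t_k=\bar t_k$. In that case (D.1) gives $\|y_k\|\le3\sqrt\mu$, a contradiction. Thus $\|y_k\|\le M$ for every $k$, and $t_k>0$ only if $\|y_k\|=M$.

Set $t_0=0$ and $\tilde x_k=x_k+t_ky_k$. Each $t_ky_k$ lies in the normal cone to the ball of radius $M$ at $y_k$. Monotonicity of the normal cone and $Q_{kl}\ge0$ give
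$$\langle\tilde x_k-\tilde x_l,\,y_k-y_l\rangle\ge\|y_k-y_l\|^2 .$$
In particular, equal points $\tilde x_k$ have equal values $y_k$, so the data define a consistent subgradient selection.

Lemma D.1 gives $M$-Lipschitz functions $f_\pm$ interpolating $(\tilde x_k^\pm,y_k^\pm)$. Since $\tilde x_k+\gamma_ky_k=s_k$, the original method, with its original stepsizes, receives exactly the values $y_k^\pm$. As before, $x^\star$ is the saddle point and $\|x^\star\|\le1$. Strong convexity–concavity and $Q\ge0$ yield
$$\Phi(\hat u,v^\star)-\Phi(u^\star,\hat v)\ge\frac\mu2\|\hat x-x^\star\|^2\ge\frac\mu4=\frac{MD}{12\sqrt\kappa}\ge\frac{MD}{70\sqrt{m\tau\Lambda}}. \qquad\square$$

## E The nested proximal method

### E.1 Proof of Proposition 3.4

Use the norm $\|z\|^2=\|x\|^2+\frac1N\sum_i\|y_i\|^2$. Since $\mu=1/L$, each $B_i=F_i^{-1}-\mu\,\mathrm{id}$ is maximally monotone. So is
$$T(x,y)=\big(\bar y,\ (B_iy_i-x)_i\big),$$
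whose coupling is skew. The map $Z_j=(T+\mu_j\mathrm{id})^{-1}$ is $1/\mu_j$-Lipschitz, and
$$\mathcal Y_j(c,x)_i=(B_i+\mu_j\mathrm{id})^{-1}(c_i+x).$$
Furthermore, $Z_0(0)=(x^\star,(F_i(x^\star))_i)$ has norm at most $\sqrt2\Delta$.

**Accuracy.** We show by downward induction on $j$ that $\mathrm{Solve}(j,c,z^0)$ reduces the distance to $Z_j(c)$ by a factor of at least $4\beta$.

For $j=q$, the map $x\mapsto\overline{\mathcal Y_q(c,x)}$ is $\mu_q$-cocoercive. Step I.2 therefore contracts towards the primal part of $Z_q(c)$ with factor $(1+\mu_q^2)^{-1}$. Since $\mu_q\le1$, it reduces the primal error by a factor of at least $8\sqrt\kappa$. Forming the dual part multiplies the error by at most $1+1/\mu_q\le2\sqrt\kappa/\beta$. This proves the claim for $j=q$.

For $j<q$, put $r_k=\|z^k-Z_j(c)\|$. The map
$$z\mapsto Z_{j+1}\big(c+(\mu_{j+1}-\mu_j)z\big)$$
fixes $Z_j(c)$ and contracts with factor $1-1/\beta$. It moves $z^k$ by at most $2r_k$. By the induction hypothesis,
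$$r_{k+1}\le\Big(1-\frac1\beta\Big)r_k+\frac{2r_k}{4\beta}=\Big(1-\frac1{2\beta}\Big)r_k .$$
The last dual iterate satisfies
$$y_i^S=(B_i+\mu_j\mathrm{id})^{-1}\big(c_i+x^S+(\mu_{j+1}-\mu_j)(y_i^{S-1}-y_i^S)\big).$$
Step I.3 therefore changes $z^S$ by at most $(\beta-1)\|z^{S-1}-z^S\|$. The returned error is at most $2\beta r_{S-1}$, which is at most $r_0/(4\beta)$ by the choice of $S$.

At $j=0$ this gives $\|\hat x-x^\star\|\le\sqrt2\Delta/(4\beta)\le\Delta/2$.

**Cost.** Consider an active invocation at depth $j<q$. Given its components of $c$ and $z^0$, a client rebuilds each completed iterate with one call:
$$y^{k+1}=\mathcal Y_{j+1}\big(c+(\mu_{j+1}-\mu_j)z^k,\ x^{k+1}\big).$$
There are at most $S-1$ such iterates. They determine the client's components of the arguments at depth $j+1$, and at depth $0$ these components are zero.

A round thus uses at most $q(S-1)+1\le qS$ calls, with stepsizes among $\mu_1-\mu,\dots,\mu_q-\mu$. All primal vectors are prescribed linear combinations of averaged replies, so the inputs have the form (2.3). Step I.2 is invoked $S^q$ times. Each invocation takes at most $3\kappa\beta^{-2q}\ln(8\sqrt\kappa)$ rounds. □

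### E.2 Proof of Corollary 3.5

The gradient iteration $x\leftarrow(x-\bar F(x)/L)/(1+1/\kappa)$ contracts with factor $(1+1/\kappa)^{-1}$. Hence $m^\star\le\lceil\kappa\rceil$ in all cases. Theorem 3.1 gives
$$m^\star\ge\frac{\kappa}{32\tau\,\Lambda(m^\star,\tau,q)},$$
where $\ell=O(\log\kappa)$ whenever $\tau\le\kappa$. This proves (i) and (ii).

For (iii), fix $\beta$ so large that $S\le\beta^{1+\delta}$, and take $q=\lfloor\log_\beta\sqrt\kappa\rfloor$. For $\kappa\ge\beta^2$, Proposition 3.4 gives $O_\delta(\kappa^{(1+\delta)/2}\log\kappa)$ rounds with $qS=O_\delta(\log\kappa)$ calls each.

For (iv), let $\kappa$ be large. Then $2^{10}\tau^5\ell^2\le\tau^6$, so $32\tau\Lambda\le32\tau^{12q+7}\le\tau^{20q}$. This gives the lower bound.

For the upper bound, take $\beta=\tau^{2/3}$. Then $\beta^q\le\sqrt\kappa$, $S\le\beta^{1.1}$ and $q\le\log_2\kappa\le\tau^{1/4}$, so $qS\le\tau$. Proposition 3.4 gives $O(\kappa\tau^{1/4-0.6q})$ rounds, which is at most $\kappa\tau^{-q/3}$ for large $\kappa$. □
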